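\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bma}{\boldsymbol{a}}
\newcommand{\bmb}{\boldsymbol{b}}
\newcommand{\bmx}{\boldsymbol{x}}
\newcommand{\bmy}{\boldsymbol{y}}
\newcommand{\bmz}{\boldsymbol{z}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\sfO}{\mathsf{O}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\bra}[1]{\langle #1 \vert}
\newcommand{\ket}[1]{\vert #1 \rangle}
\newcommand{\braket}[2]{\langle #1 \vert #2 \rangle}

\begin{document}

\title{\Large\textbf{A Short Proof That Classical Multi-Cast Coding Gives\\
Perfect Quantum Transfer with Free Classical Communication}}
\author{Claude}
\date{Autonomous unpublished manuscript}
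\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Kobayashi, Le~Gall, Nishimura,
and R\"otteler. Suppose that a network has a classical coding scheme by which
every target learns the symbols of all the sources. The theorem says that, with
quantum channels of the same capacities and free classical communication, an
unknown state of the sources can be moved perfectly to any ordered set of equally
many targets, even one chosen after the channels have been used. The proof here
runs the scheme in superposition and evaluates one inner product. It applies to
every finite alphabet and to nonlinear schemes. It needs neither a reduction to
linear coding nor a backward pass through the network.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a network whose edges are noiseless quantum channels with
integral capacities. Its nodes start without shared entanglement, but any two of
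them may exchange classical messages at no cost. A set $S\subseteq V$ of $k$
sources jointly holds an unknown state $\rho_S$, and a set $T\subseteq V$ of at
least $k$ targets is given. The channels are used first. Only then is an ordered
set $T_0\subseteq T$ of $k$ targets announced, and the share of the $i$th source
has to end up at the $i$th member of $T_0$.

Kobayashi, Le~Gall, Nishimura, and R\"otteler~\cite[Theorems~4 and~5]{KLNR:a}
showed that this task can be performed with fidelity one if the classical
multi-cast problem from $S$ to $T$ is solvable on $G$. Their argument replaces
the given coding scheme by a linear one over a large field, using
Refs.~\cite{LYC,JSC}. It simulates that scheme, shows that the phase errors
caused by measurements are linear, and corrects them to obtain cat states. These
are turned into EPR pairs, over which $\rho_S$ is teleported.

This paper proves the same theorem with a protocol of three steps.
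(i)~The given scheme is run in superposition on $\rho_S$ itself, and one target
$t_1$ keeps a spare copy of the symbols it decodes.
(ii)~Everything except the $k$ desired outputs is measured. The spare copy is
measured last, in a basis that depends on the other outcomes.
(iii)~Each output receives a Pauli correction.

The point is that $t_1$ holds the \emph{whole} input of the classical scheme.
Every symbol left behind in the network is a function of that input, so $t_1$ can
absorb all the resulting phases into its choice of basis. One never has to know
what these functions look like or how they depend on one another.

\paragraph{Related work}
The same authors later gave two protocols for the $k$-pair problem, in which each
target decodes only one symbol. Either can be adapted to prove the theorem above.
The first~\cite{KLNR:b} introduced the idea, used here too, of simulating the
scheme directly on the unknown state. It requires a linear scheme, as does the
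recent account of the multi-cast protocol by Kato, Murao, and
Owari~\cite[Section~2.2]{KMO}. The second~\cite{KLNR:c} allows nonlinear schemes,
and is the simplest earlier route to the full theorem that we know. After the
simulation it traverses the network again in reverse topological order. Each edge
register is measured, and the tail of the edge repairs the phase on registers that
have not yet been removed; this is justified by the recursion among the encoding
functions. A further stage removes the source registers. The present proof has no
such traversal and no corrections at internal nodes. The table lists what each
route uses to reach the theorem for an arbitrary multi-cast scheme.

\begin{center}
\begin{tabular}{lcccc}
\hline
 & \cite{KLNR:a} & \cite{KLNR:b} & \cite{KLNR:c} & here\\
\hline
Simulation, measurement, phase cancellation & yes & yes & yes & yes\\
Existence theorem for linear schemes        & yes & yes & no  & no\\
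Induction showing that phases are linear    & yes & yes & no  & no\\
Ordered backward pass through the network   & no  & no  & yes & no\\
Cat states and teleportation over EPR pairs & yes & no  & no  & no\\
\hline
\end{tabular}
\end{center}

The saving comes from the multi-cast hypothesis. The $k$-pair theorems of
Refs.~\cite{KLNR:b,KLNR:c} are not reproved here, and unlike in
Ref.~\cite{KLNR:c}, classical messages are not confined to adjacent nodes.

The individual ingredients are known. Collecting the outcomes at one target is
already done in Ref.~\cite{KLNR:a}, for linear phases. Erasing the value of an
arbitrary function by a Fourier measurement and a phase on its argument is the
step applied edge by edge in Ref.~\cite{KLNR:c}. In circuit design it is called
measurement-based uncomputation; see Gidney~\cite{Gid} and Berry et
al.~\cite[Appendix~C]{BGM}. Step~(iii) is the correction in the one-bit
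teleportation of Zhou, Leung, and Chuang~\cite{ZLC}. What this paper adds is the
observation that the erasure can be applied once, to the entire network, and
merged with the last measurement.

A different route is offered by the theorem of Liu, Li, and Li~\cite{LLL} that
multi-cast solvability implies fractional routability of any prescribed pairs in
the underlying undirected graph. It is relevant because free classical
communication lets one reverse a quantum channel~\cite{LOW}. That route relies on
linear programming duality and splitting-off theorems, uses the network many
times, and needs $T_0$ in advance.

\section{Preliminaries}

\subsection{Quantum Information}
\label{sub:quantum}

Fix an integer $q\geq 2$, and put $\bbZ_q=\bbZ/q\bbZ$ and
$\omega=e^{2\pi\sqrt{-1}/q}$. A \emph{qudit} is a system with state space
$\bbC^q$ and orthonormal basis $\{\ket{x}\}_{x\in\bbZ_q}$. The Pauli operator
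$\sigma_Z$ maps $\ket{x}$ to $\omega^x\ket{x}$. The \emph{Fourier basis} of $n$
qudits is the orthonormal basis
\[
\ket{\widehat{\bmy}}
= q^{-n/2}\sum_{\bmx\in\bbZ_q^n}\omega^{\bmy\cdot\bmx}\ket{\bmx},
\qquad \bmy\in\bbZ_q^n,
\]
where $\bmy\cdot\bmx=\sum_j y_jx_j$. It is a product basis, so a measurement in
it can be made one qudit at a time, wherever the qudits are. For $q=2$ it is the
Hadamard basis.

Measured qudits are discarded. Once all outcomes are fixed, a protocol acts as a
linear operator, in which an outcome $\ket{\phi}$ contributes the factor
$\bra{\phi}$. This operator is called a \emph{branch}. If every branch is a scalar
multiple of the identity map from the input register to the output register, then
the protocol transfers every state perfectly. This includes mixed states and
states entangled with an outside system.

\subsection{Convention on Classical Schemes}

Let $S=\{s_1,\ldots,s_k\}$, and let $c(e)$ be the capacity of the edge $e$. An
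alphabet of size $q$ is identified with $\bbZ_q$ in an arbitrary way. The source
$s_i$ starts with a symbol $a_i$, and we write $\bma=(a_1,\ldots,a_k)$. A
\emph{scheme} is a fixed finite sequence of instructions of two kinds: a node
computes a new symbol as a function of the symbols it holds, or it passes one of
its symbols along an outgoing edge. Copying is an instruction of the first kind.
At most $c(e)$ symbols may pass through $e$.

The scheme is a \emph{multi-cast scheme from $S$ to $T$} if every target has $k$
designated symbols whose final values are $a_1,\ldots,a_k$, for every $\bma$. It
is \emph{linear} if the alphabet is a finite field and all its functions are linear
over that field. A network code in the usual sense~\cite{ACLY,LYC} becomes a
scheme by listing its operations in the order in which they are performed.

\section{Transferring Quantum States through Networks}

The following lemma contains the only calculation of the proof.

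\begin{lemma}
\label{lem:erase}
Let $g\colon\bbZ_q^k\to\bbZ_q^m$ be any known function. Let
$\sfO=(\sfO_1,\ldots,\sfO_k)$, $\sfC$, and $\sfR$ be registers of $k$, $k$, and
$m$ qudits. Suppose that one node $t_1$ holds all of $\sfC$, while the other
qudits are located anywhere. Then there is a procedure, using local operations
and two rounds of classical communication, each branch of which acts as
\[
\ket{\bma}_{\sfO}\ket{\bma}_{\sfC}\ket{g(\bma)}_{\sfR}
\longmapsto q^{-(k+m)/2}\ket{\bma}_{\sfO}
\qquad\text{for all $\bma\in\bbZ_q^k$.}
\]
\end{lemma}

\begin{proof}
The qudits of $\sfR$ are measured in the Fourier basis, and the outcome $\bmy$ is
sent to $t_1$. Then $t_1$ measures $\sfC$ in the basis
\[
\ket{\phi_{\bmy,\bmz}}
= q^{-k/2}\sum_{\bmx\in\bbZ_q^k}
  \omega^{\bmz\cdot\bmx-\bmy\cdot g(\bmx)}\ket{\bmx},
\qquad \bmz\in\bbZ_q^k,
\]
which is orthonormal, being the image of the Fourier basis under a diagonal
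unitary. The two measurements leave $\ket{\bma}_{\sfO}$ multiplied by
\begin{equation}
\label{eq:key}
\braket{\phi_{\bmy,\bmz}}{\bma}\,\braket{\widehat{\bmy}}{g(\bma)}
= q^{-(k+m)/2}\,\omega^{-\bmz\cdot\bma+\bmy\cdot g(\bma)}\,
  \omega^{-\bmy\cdot g(\bma)}
= q^{-(k+m)/2}\,\omega^{-\bmz\cdot\bma}.
\end{equation}
For each $i$, the node $t_1$ sends $z_i$ to the holder of $\sfO_i$, who applies
$\sigma_Z^{z_i}$ to it. This cancels $\omega^{-\bmz\cdot\bma}$.
\end{proof}

A scheme is \emph{simulated} in the standard way, with one qudit for each symbol.
\begin{description}
\item[Computing]
Where the scheme computes $f(\bmx)$, the node takes a fresh qudit in the state
$\ket{0}$ and applies the unitary
$\ket{\bmx}\ket{w}\mapsto\ket{\bmx}\ket{w+f(\bmx)}$.
\item[Passing]
Where the scheme passes a symbol along an edge, the node sends the corresponding
qudit along that edge.
\end{description}
On input $\ket{\bma}$, the simulation produces the basis state in which every
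qudit holds the value that its symbol has in the classical run on $\bma$. The
main theorem now follows.

\begin{theorem}[Kobayashi, Le~Gall, Nishimura, and R\"otteler~\cite{KLNR:a}]
\label{th:main}
Let $G$ be a network with integral capacities $c(e)$, sources
$S=\{s_1,\ldots,s_k\}$, and a set $T$ of at least $k$ targets. Suppose that $G$
has a multi-cast scheme from $S$ to $T$, linear or not, over an alphabet of size
$q$. Then, with free classical communication and no prior entanglement, an unknown
state of $k$ qudits of dimension $q$, one at each source, can be transferred
perfectly to any ordered set $T_0\subseteq T$ of size $k$, with at most $c(e)$
qudits sent through each edge $e$. The set $T_0$ and its order may be announced
after all quantum communication has ended.
\end{theorem}

\begin{proof}
Fix $t_1\in T$, and extend the scheme so that $t_1$ makes a spare copy of its $k$
decoded symbols. Simulate the extended scheme on the input qudits. This respects
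the capacities and does not depend on $T_0$.

When $T_0$ is announced, let $\sfO_i$ be the qudit in which its $i$th member
decoded $a_i$. Let $\sfC$ be the spare copy, and let $\sfR$ consist of all the
remaining qudits, including the input qudits. The classical run is determined by
$\bma$, so the simulation has acted as
\[
\ket{\bma}\longmapsto\ket{\bma}_{\sfO}\ket{\bma}_{\sfC}\ket{g(\bma)}_{\sfR}
\]
for a known function $g$. Apply Lemma~\ref{lem:erase}. Every branch of the whole
protocol is then a scalar multiple of the identity map
$\ket{\bma}\mapsto\ket{\bma}_{\sfO}$.
\end{proof}

This proves Theorem~5 of Ref.~\cite{KLNR:a}, and the case $q=2$ contains
Theorem~4 of that paper. The rest of this section checks that the further
features of the original protocol are retained. The first is that linear schemes
need only Clifford operations.

\begin{corollary}
\label{cor:clifford}
If the scheme in Theorem~\ref{th:main} is linear over a field of characteristic
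$p$, the transfer needs only controlled additions, Fourier-basis measurements,
and powers of $\sigma_Z$, all on $p$-dimensional systems.
\end{corollary}

\begin{proof}
Suppose first that the field is $\bbF_p=\bbZ_p$. Each computing step is then a
product of controlled additions. Also $g$ is linear, so
$\bmy\cdot g(\bmx)=\bmb\cdot\bmx$ for a vector $\bmb$ determined by $\bmy$. Hence
$\ket{\phi_{\bmy,\bmz}}=\ket{\widehat{\bmz-\bmb}}$, and $t_1$ just measures in the
Fourier basis and adds $\bmb$ to the outcome.

For a field of size $p^r$, choose a basis over $\bbF_p$ and split each symbol and
each qudit into $r$ parts of size $p$. This gives an $\bbF_p$-linear scheme in
which each source and each selected target is listed $r$ times. The proof of
Theorem~\ref{th:main} never uses that these nodes are distinct, so the first case
applies.
\end{proof}

\paragraph{Entanglement in advance}
Let each source prepare $q^{-1/2}\sum_x\ket{x}\ket{x}$ locally and use one half as
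its input. Theorem~\ref{th:main} then gives a maximally entangled pair between
$s_i$ and the $i$th member of $T_0$. The channels can therefore be used before
$\rho_S$ is available. To obtain cat states instead, leave the designated qudits
of all targets out of $\sfR$, and apply $\sigma_Z^{z_i}$ to just one of those
holding $a_i$. Equation~\eqref{eq:key} applies unchanged.

\paragraph{The min-cut condition}
The classical multi-cast theorem is needed only if one wants to start from a
condition on flows. It states that, in a directed acyclic network with integral
capacities, if the max-flow from a node $\sigma$ to every $t\in T$ is at least
$k$, then over every sufficiently large finite field a linear code delivers $k$
symbols from $\sigma$ to all of $T$~\cite{LYC,JSC}. Suppose that $G$ is acyclic
and that this condition holds after a new node $\sigma$ is joined to each $s_i$
by an edge of capacity one. The $k$ symbols on the new edges determine the
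message, so they are an invertible linear function of it. Taking them as
$a_1,\ldots,a_k$ gives a multi-cast scheme on $G$. With $q=2^n$ and $n$ large,
Theorem~\ref{th:main} transfers $kn$ qubits in $n$ uses of the network of qubit
channels. This is the min-cut rate bound of Ref.~\cite{KLNR:a}.

\section{Example: A Nonlinear Scheme on the Butterfly Graph}

The butterfly graph has seven edges of capacity one: the edges $s_i\to t_i$,
$s_i\to n_1$, and $n_2\to t_i$ for $i=1,2$, and the bottleneck $n_1\to n_2$. Take
$q=5$, and let $a_1*a_2$ be the entry in row $a_1$ and column $a_2$, counted from
zero, of the Latin square
\[
\begin{pmatrix}
0&1&2&3&4\\
1&0&3&4&2\\
2&3&4&0&1\\
3&4&1&2&0\\
4&2&0&1&3
\end{pmatrix}.
\]
Each source sends its symbol on both of its edges, and $a_1*a_2$ travels from
$n_1$ through $n_2$ to both targets. No symbol repeats in a row or a column, so
both targets can decode $a_1$ and $a_2$.

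Suppose that the input is $\sum_{\bma}\alpha_{\bma}\ket{\bma}$ and that the
crossing order $T_0=(t_2,t_1)$ is announced after the simulation. Then $\sfO_1$ is
the decoded $a_1$ at $t_2$, and $\sfO_2$ is the decoded $a_2$ at $t_1$. The
register $\sfR$ consists of the two input qudits, the seven edge qudits, and the
two unselected decoded qudits. Four of these hold $a_1$, four hold $a_2$, and
three hold $a_1*a_2$. Let $u$, $v$, and $w$ be the sums of the outcomes in these
three groups. After $\sfR$ is measured, the state is
\[
\sum_{\bma}\alpha_{\bma}\,\omega^{-ua_1-va_2-w(a_1*a_2)}
\ket{\bma}_{\sfO}\ket{\bma}_{\sfC}.
\]
For $w\neq0$ this phase is not a function of $a_1$ times a function of $a_2$,
since the upper left $2\times2$ block of the square would then force
$\omega^{2w}=1$. Separate phase corrections on $\sfO_1$ and $\sfO_2$ therefore
cannot remove it. The measurement of $\sfC$ in Lemma~\ref{lem:erase} replaces it
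by a phase that does factor, leaving
\[
\sum_{\bma}\alpha_{\bma}\,\omega^{-z_1a_1-z_2a_2}
\ket{a_1}_{\sfO_1}\ket{a_2}_{\sfO_2}.
\]
The input state is recovered when $t_2$ applies $\sigma_Z^{z_1}$ to $\sfO_1$ and
$t_1$ applies $\sigma_Z^{z_2}$ to $\sfO_2$.

\section{Conclusions}

With free classical communication, the passage from a classical multi-cast scheme
to perfect quantum transfer reduces to the identity~\eqref{eq:key}. After the
simulation the graph plays no further role, and two rounds of classical messages
complete the transfer, whatever the depth of the network and whether or not the
scheme is linear. The argument uses only two properties of the scheme: each
selected target decodes its own symbol, and some node decodes them all.

\begin{thebibliography}{99}

\bibitem{ACLY}
R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung.
Network information flow.
\emph{IEEE Transactions on Information Theory}, 46(4):1204--1216, 2000.

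\bibitem{BGM}
D.~W. Berry, C.~Gidney, M.~Motta, J.~R. McClean, and R.~Babbush.
Qubitization of arbitrary basis quantum chemistry leveraging sparsity and low
rank factorization.
\emph{Quantum}, 3:208, 2019. arXiv:1902.02134.

\bibitem{Gid}
C.~Gidney.
Halving the cost of quantum addition.
\emph{Quantum}, 2:74, 2018.

\bibitem{JSC}
S.~Jaggi, P.~Sanders, P.~A. Chou, M.~Effros, S.~Egner, K.~Jain, and L.~Tolhuizen.
Polynomial time algorithms for multicast network code construction.
\emph{IEEE Transactions on Information Theory}, 51(6):1973--1982, 2005.

\bibitem{KMO}
G.~Kato, M.~Murao, and M.~Owari.
Multicast quantum network coding as optimal symmetric universal cloning over a
quantum network.
arXiv:2608.18471, 2026.

\bibitem{KLNR:a}
H.~Kobayashi, F.~Le~Gall, H.~Nishimura, and M.~R\"otteler.
Perfect quantum network communication protocol based on classical network coding.
arXiv:0902.1299, 2009. Also in \emph{IEEE International Symposium on Information
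Theory}, pages 2686--2690, 2010.

\bibitem{KLNR:b}
H.~Kobayashi, F.~Le~Gall, H.~Nishimura, and M.~R\"otteler.
General scheme for perfect quantum network coding with free classical
communication.
In \emph{ICALP 2009}, volume 5555 of \emph{Lecture Notes in Computer Science},
pages 622--633, 2009. arXiv:0908.1457.

\bibitem{KLNR:c}
H.~Kobayashi, F.~Le~Gall, H.~Nishimura, and M.~R\"otteler.
Constructing quantum network coding schemes from classical nonlinear protocols.
arXiv:1012.4583, 2010.

\bibitem{LOW}
D.~Leung, J.~Oppenheim, and A.~Winter.
Quantum network communication---the butterfly and beyond.
\emph{IEEE Transactions on Information Theory}, 56(7):3478--3490, 2010.

\bibitem{LYC}
S.-Y.~R. Li, R.~W. Yeung, and N.~Cai.
Linear network coding.
\emph{IEEE Transactions on Information Theory}, 49(2):371--381, 2003.

\bibitem{LLL}
S.~Liu, Z.~Li, and B.~Li.
When multiple-unicast feasibility is equivalent to single-sink routability.
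arXiv:2610.33655, 2026.

\bibitem{ZLC}
X.~Zhou, D.~W. Leung, and I.~L. Chuang.
Methodology for quantum logic gate construction.
\emph{Physical Review A}, 62:052316, 2000.

\end{thebibliography}

\end{document}
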